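# Honest and Optimal Break Tests for Infinite-Order Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a test for a break, at an unknown date, in the first $p$ coefficients of a scalar AR($\infty$) process observed over $T$ periods, where $p\to\infty$ and $p/T\to0$. Its asymptotic size is controlled uniformly over all square-summable linear filters of a mean-zero white noise with summable cumulants. No decay rate, invertibility or bound on the spectral density is needed for this. At stable Gaussian AR($\infty$) processes whose absolute coefficient tails vanish at a prescribed, arbitrarily slow rate, the same test attains the weighted average local power of an oracle who knows the coefficients. Both conditions on $p$ matter. If $p$ is bounded, no test with this uniform validity has asymptotic weighted average local power above its level. If $p$ is proportional to $T$, every such test falls short of the oracle, already for white noise and a known date.

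## 1. Introduction

This paper studies how much must be assumed about an infinite-order autoregression in order to test it optimally for a structural break. We show that, for innovations with summable cumulants, the validity of an optimal test need not rest on any restriction on the coefficients. This holds when the number $p$ of coefficients that may break diverges more slowly than the sample size $T$, and it can fail outside that range.

For fixed $p$, Andrews (1993) derived the null laws of break tests with an unknown date. Andrews and Ploberger (1994) showed that exponential averages of Wald statistics maximize weighted average power. Gupta and Seo (2025), our starting point, carry this theory to regressions of growing dimension, with AR($\infty$) as a leading example.

Two questions remain open for that example. First, their optimality theorem takes the errors to be independent of the whole regressor sequence, which excludes lagged dependent variables. Second, their null theory follows Berk (1974) and requires the mean squared error from truncating at $p$ lags to be $o(1/T)$. The primitive conditions in Gupta and Seo (2023) also take $p^3=o(T)$. The process must therefore be very close to a short autoregression.

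Regularity of the dynamics is assumed in the related literature too. Davis, Huang and Yao (1995) treat finite-order autoregressions, while Picard (1985) and Paparoditis (2009) test for changes in the spectrum under short memory. Ding and Zhou (2023) test the stability of autoregressive approximations of diverging order under polynomial covariance decay. Casini and Perron (2024) obtain minimax rates for smooth, positive, bounded spectra. The negative results of Bickel and Bühlmann (1996), Pötscher (2002) and Preinerstorfer and Pötscher (2016), which concern other inference problems for large classes of linear processes, suggest that such conditions might be unavoidable.

Call a test *honest* if its asymptotic size is controlled uniformly over all square-summable filters of innovations with summable cumulants. Our results are as follows.

1. An explicit test is honest whenever $p\to\infty$ and $p/T\to0$.
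2. Throughout that range, the test attains the oracle's weighted average power at stable Gaussian AR($\infty$) processes that meet an arbitrarily weak tail condition. With one choice of tuning, $\sum_j|a_j|\log j<\infty$ suffices. For $p=o(T^{2/3})$ we also obtain its local power in every direction, without Gaussianity.
3. Honest tests have trivial weighted average local power when $p$ is bounded. In a white noise example they are strictly inferior to the oracle when $p$ is proportional to $T$.

We know of no earlier break test that combines the first two properties.

The test uses two devices. It centers squared CUSUMs of residual autocovariances by the same quantities at more distant lags, which cancels the leading misspecification bias exactly. It also checks the fourth moment of the residual periodogram. This check certifies that the residual spectrum, at the resolution of the sample, is nearly flat in $L^4$. Our functional central limit theorem needs only this flatness, with no rate.

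Both devices have antecedents. Subba Rao (2018) calibrates statistics by frequency-shifted copies, and Milhøj (1981) tests fit by the second moment of the periodogram. Shao (2011), building on Hong (1996), showed that fourth cumulants drop out of portmanteau statistics as the number of lags grows, and the same happens here. Our treatment of multilinear forms follows the ideas of de Jong (1990) and Nourdin, Peccati and Reinert (2010).

Our series is scalar with mean zero, and its innovations have moments of all orders. Gupta and Seo allow general regressors and fewer moments, so the two sets of assumptions are not nested. For filters that the fitted autoregression cannot whiten, our test keeps its level by declining to reject, and we claim no power there.

Section 2 defines the test and states its validity and optimality. Section 3 examines the range of $p$, and Section 4 concludes. Proofs are in the appendices.

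## 2. Optimal Testing

Call $a(z)=1-\sum_{j\ge1}a_jz^j$ *stable* if $\sum|a_j|<\infty$ and $a(z)\ne0$ for $|z|\le1$. Fix a stable $a$ and $\sigma>0$. With $L$ the lag operator, consider

$$a(L)y_t=(T\sqrt p)^{-1/2}\,\delta_t(\psi)\sum_{j=1}^pb_jy_{t-j}+\sigma\varepsilon_t,\qquad t\le T.\tag{2.1}$$

The break fraction $\psi$ lies in $\Psi=[c_1,c_2]\subset(0,1)$. With $\psi_T=\lfloor T\psi\rfloor/T$,

$$\delta_t(\psi)=\frac{\psi_T-1\{t\le T\psi_T\}}{\sqrt{\psi_T(1-\psi_T)}}\quad\text{for }1\le t\le T,$$

and $\delta_t(\psi)=0$ otherwise. Up to time zero, $y$ is the stationary solution. There is no break when $b=0$.

Let $x_{kt}=(y_{t-1},\dots,y_{t-k})^\top$, and let $\Gamma_k$ be its covariance matrix when $b=0$. We use the weights of Gupta and Seo (2025): a probability measure $J$ on $\Psi$, and $Q=N(0,\mathfrak c\sigma^2\Gamma_p^{-1})$ for a fixed $\mathfrak c>0$. The weighted average power of a test $\mathscr T$ is

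$$\mathrm{WAP}(\mathscr T)=\iint E_{b,\psi}\mathscr T\,dQ(b)\,dJ(\psi).$$

### 2.1. Structural Break Testing for an Arbitrary Filter

The null hypothesis will be much larger than (2.1) with $b=0$.

**Assumption 1.** $E\varepsilon_t=0$, $E\varepsilon_s\varepsilon_t=1\{s=t\}$, and for every $k\ge3$,

$$\sum_{h_2,\dots,h_k}\ \sup_t|\mathrm{cum}(\varepsilon_t,\varepsilon_{t+h_2},\dots,\varepsilon_{t+h_k})|\le C_k<\infty .$$

This is the condition of Brillinger (1975), without strict stationarity. It holds for geometrically strong mixing white noise with bounded moments of every order. It allows conditional heteroskedasticity and does not require martingale differences.

For $\mathbf C=(C_k)$, let $\mathcal P(\mathbf C)$ be the set of laws of

$$y_t=\sum_{j\in\mathbb Z}\theta_j\varepsilon_{t-j},\qquad0<\sum_j\theta_j^2<\infty,$$

where $\varepsilon$ satisfies Assumption 1. This set contains every centered stationary Gaussian process with a nonzero spectral density. It allows long memory, noninvertibility and roots arbitrarily close to the unit circle.

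A sequence of tests $\mathscr T_T$, each using finitely many observations, is *honest at level* $\alpha\in(0,1)$ if

$$\limsup_{T\to\infty}\ \sup_{P\in\mathcal P(\mathbf C)}E_P\mathscr T_T\le\alpha\quad\text{for every }\mathbf C.$$

To define our test, set

$$n=p+\lceil\sqrt p\rceil,\qquad m=\lceil\sqrt{nT}\rceil,\qquad q=\lceil T^{1/4}\rceil,\qquad N=T+m.$$

We observe $y_t$ for $1-m-q\le t\le T$, which is $T+o(T)$ observations when $p/T\to0$. Regress $y_t$ on $x_{qt}$ by least squares over the $N$ dates $1-m\le t\le T$. Denote the residuals by $\hat u_t$, and put $\hat\sigma^2=N^{-1}\sum\hat u_t^2$ and $\hat P=N^{-1}\sum x_{qt}x_{qt}^\top$.

Let $w_j=1$ for $1\le j\le n$ and $w_j=-n/(m-n)$ for $n<j\le m$. For a series $v$ and time weights $\delta,\tilde\delta$, define

$$S_j(v;\delta)=\frac1{\sqrt T}\sum_{t=1}^T\delta_tv_tv_{t-j},\qquad B(v;\delta,\tilde\delta)=\frac1{\sqrt{2n}}\sum_{j=1}^mw_jS_j(v;\delta)S_j(v;\tilde\delta).$$

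Write $B_\psi(v)=B(v;\delta(\psi),\delta(\psi))$. The test process is

$$\mathcal Z_T(\psi)=B_\psi(\hat u)/\hat\sigma^4 .$$

The negative weights provide the centering. For a stationary series, the leading term of $ES_j^2$ does not depend on $j$, but it does depend on all the autocorrelation left in the series. Centering at $n$ would multiply that misspecification by $\sqrt n$. Since $\sum w_j=0$, the leading term cancels instead.

Let $d_v(\lambda)=N^{-1/2}\sum_{t=1-m}^Tv_te^{it\lambda}$, and let $\|\cdot\|_r$ be the $L^r$ norm for $d\lambda/2\pi$. Define the diagnostic

$$D_T=\left(\frac{\|d_{\hat u}\|_8^8}{24\,\hat\sigma^8}-1\right)_++\frac{q\,\|d_y\|_8^2}{\sqrt T\,\lambda_{\min}(\hat P)},$$

with $D_T=\infty$ if a denominator vanishes. The first term compares the fourth moment of the periodogram with that of an exponential variable. The second bounds the effect of estimating the autoregression. Fix any tolerance $\eta_T\to0$ with $\eta_T\ge1/\log T$.

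Let $\mathcal Z$ be the continuous centered Gaussian process on $\Psi$ with covariance

$$\mathcal K(\psi,\psi')=\frac{\psi(1-\psi')}{\psi'(1-\psi)},\qquad\psi\le\psi'.$$

This is the limit process of Gupta and Seo (2025) with their scale factor equal to one. For a function $z$ on $\Psi$, let

$$\mathrm{Exp}(z)=\frac{\sqrt2}{\mathfrak c}\log\int e^{\mathfrak cz(\psi)/\sqrt2}\,dJ(\psi).$$

Because $\mathcal K>0$, $\mathrm{Exp}(\mathcal Z)$ is strictly increasing in $\mathcal Z(c_1)$ given the independent remainder of $\mathcal Z$. It therefore has no atoms. With $c_\alpha$ its $1-\alpha$ quantile, our test is

$$\mathscr T_T^*=1\{\mathrm{Exp}(\mathcal Z_T)>c_\alpha,\ D_T\le\eta_T\}.$$

**Theorem 2.1.** *Let $p\to\infty$ and $p/T\to0$. For every $\mathbf C$ and every closed $\mathcal F\subset\ell^\infty(\Psi)$,*

$$\limsup_{T\to\infty}\ \sup_{P\in\mathcal P(\mathbf C)}P(\mathcal Z_T\in\mathcal F,\ D_T\le\eta_T)\le P(\mathcal Z\in\mathcal F).$$

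*In particular, $\mathscr T_T^*$ is honest at level $\alpha$.*

The diagnostic is asymptotically inactive in model (2.1) under the following condition.

**Assumption 2.** The function $a$ is stable and $\sum_{j>q}|a_j|=o(\eta_T)$.

Any stable $a$ satisfies this if $\eta_T$ tends to zero slowly enough. When $\eta_T$ is a multiple of $1/\log T$, it holds for all stable $a$ with $\sum|a_j|\log j<\infty$. The assumption does not involve $p$. Let $\Rightarrow$ denote weak convergence in $\ell^\infty(\Psi)$.

**Theorem 2.2.** *Let (2.1) and Assumptions 1 and 2 hold, with $\mathbf C$ fixed and $p\to\infty$.*

*(i) If $p/T\to0$ and $b=0$, then $P(D_T\le\eta_T)\to1$ and $\mathcal Z_T\Rightarrow\mathcal Z$.*

*(ii) If $p=o(T^{2/3})$, the break fraction is $\psi_0$, and $b^\top\Gamma_pb/(\sigma^2p)\to\kappa<\infty$, then $P(D_T\le\eta_T)\to1$ and $\mathcal Z_T\Rightarrow\mathcal Z+\kappa\,\mathcal K(\cdot,\psi_0)/\sqrt2$.*

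### 2.2. Asymptotic Optimality

Suppose now that the $\varepsilon_t$ are i.i.d. standard normal. Let $P_0$ be the law of (2.1) with $b=0$, and let $LR_T$ be the likelihood ratio of the $(Q,J)$ mixture of alternatives to $P_0$. Put

$$\Lambda=\exp\left\{\frac{\mathfrak c}{\sqrt2}\mathrm{Exp}(\mathcal Z)-\frac{\mathfrak c^2}4\right\},\qquad\pi^*=E[\Lambda\,1\{\mathrm{Exp}(\mathcal Z)>c_\alpha\}]>\alpha.$$

An *oracle test* may depend on $a$, $\sigma$ and the infinite past. It need only satisfy $\limsup E_0\mathscr T_T\le\alpha$ at the single law $P_0$.

**Theorem 2.3.** *Let (2.1) hold with i.i.d. standard normal errors, together with Assumption 2, $p\to\infty$ and $p/T\to0$. Under $P_0$,*

$$LR_T=\exp\left\{\frac{\mathfrak c}{\sqrt2}\mathrm{Exp}(\mathcal Z_T)-\frac{\mathfrak c^2}4\right\}+o_p(1).$$

*Every oracle test has $\limsup\mathrm{WAP}\le\pi^*$, and $\mathrm{WAP}(\mathscr T^*_T)\to\pi^*$.*

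Thus protection against every filter costs no weighted average power. The next result shows that the test also has the best worst-case power over directions of the break. Let $\mathcal B_T=\{b:|b^\top\Gamma_pb/(\sigma^2p)-\mathfrak c|\le p^{-1/4}\}$.

**Corollary 2.4.** *If in addition $p=o(T^{2/3})$, then $\int\inf_{b\in\mathcal B_T}E_{b,\psi}\mathscr T_T\,dJ(\psi)$ has limit superior at most $\pi^*$ for every oracle test, and converges to $\pi^*$ for $\mathscr T_T^*$.*

## 3. The Range of $p$

For fixed $p$, tests that rely on a parametric model have nontrivial power against (2.1). Honest tests do not.

**Theorem 3.1.** *Let (2.1) hold with stable $a$, i.i.d. standard normal errors and bounded $p$. Every sequence of tests that is honest at level $\alpha$ has $\limsup\mathrm{WAP}\le\alpha$. This remains true if size is required only over the stable AR($\infty$) laws in $\mathcal P(\mathbf C)$ with martingale difference errors.*

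The proof uses very long lags to turn small volatility changes in the distant past into an apparent break within the sample. At the other end of the range, stationary Gaussian processes already create a cost.

**Theorem 3.2.** *Let (2.1) hold with $a(z)=1$ and i.i.d. standard normal errors. Let $J$ be a point mass and let $p/T$ converge to a positive finite limit. Consider tests based on the last $N$ observations, where $T+p\le N=O(T)$. Let $\pi_T$ be the largest weighted average power among tests of level $\alpha$ at $P_0$. Every sequence that is honest at level $\alpha$ satisfies*

$$\liminf_{T\to\infty}\{\pi_T-\mathrm{WAP}(\mathscr T_T)\}>0.$$

## 4. Conclusion

When $p\to\infty$ and $p/T\to0$, one break test is valid for every square-summable filter of white noise with summable cumulants, and is optimal at every Gaussian AR($\infty$) satisfying Assumption 2. Neither condition on $p$ can be dropped in general. We have not treated vector series, a data-driven choice of $p$, or the finite-sample choice of $\eta_T$. The exact power bound for honest tests when $p$ is proportional to $T$ also remains open.

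## Appendix A. Proof of Theorem 2.1

We first fix notation for all the appendices. A *linear series* is $v_t=\sum\theta_j\varepsilon_{t-j}$, with $\theta\in\ell^2$ and $\varepsilon$ satisfying Assumption 1 for a fixed $\mathbf C$. Both $\theta$ and $\varepsilon$ may depend on $T$, and series that appear together share the same $\varepsilon$. If $v$ has autocovariances $\gamma$, put

$$f_v(\lambda)=E|d_v(\lambda)|^2=\sum_{|h|<N}(1-|h|/N)\gamma(h)e^{ih\lambda},\qquad[v]=\|f_v^{1/2}\|_8.$$

Then $[\cdot]$ is a seminorm, $[Lv]=[v]$, and $\int f_v=\gamma(0)$. Frequency integrals use $d\lambda/2\pi$.

For vectors, matrices and arrays, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the entrywise Euclidean norm and inner product. We write $\|\cdot\|_{op}$ for the operator norm and $\|A\|_S=\|AA^\top\|^{1/2}$ for the Schatten 4-norm. Time weights are supported on $\{1,\dots,T\}$, and for them

$$|\delta|=\Big(T^{-1}\sum\delta_t^4\Big)^{1/4},\qquad(\delta,\tilde\delta)=T^{-1}\sum\delta_t\tilde\delta_t .$$

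Constants $C$ never depend on $T$ or on the filter of a general linear series. When $p/T\to0$ and $T$ is large,

$$|w_j|\le1,\qquad\sum w_j=0,\qquad\sum|w_j|=2n,\qquad\|w\|^2=n(1+o(1))\le2n.$$

*Proof of Theorem 2.1.* Take any sequence of laws in $\mathcal P(\mathbf C)$. Let $u_t=y_t-\sum_{k\le q}\phi_ky_{t-k}$ be the error of the population projection on $x_{qt}$. It is a nonzero linear series, because a nonzero trigonometric polynomial vanishes only on a null set. By scale invariance we may take $Eu_t^2=1$.

We have $\hat u=u-\sum_{k\le q}\xi_kL^ky$ with $\xi=\hat P^{-1}N^{-1}\sum x_{qt}u_t$. The last average has mean zero. Lemma C.4(a) and (b) therefore give

$$\zeta:=\sqrt q\,\|\xi\|\frac{[y]}{[u]}\le O_p(1)\frac{q\|d_y\|_8^2}{\sqrt T\lambda_{\min}(\hat P)}.\tag{A.1}$$

The map $v\mapsto B_\psi(v)$ is a homogeneous quartic. Its symmetric four-linear form is a fixed linear combination of the values $B_\psi(\pm v_1\pm v_2\pm v_3\pm v_4)$. By Lemma C.3(a) and rescaling,

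$$\big\|\sup_\psi|B_\psi(v_1,v_2,v_3,v_4)|\big\|_{L^2}\le C\prod_i[v_i].\tag{A.2}$$

Expand in $\xi$ and apply the Cauchy–Schwarz inequality over the lag indices. With Lemma C.4(a), this yields

$$\|d_{\hat u}-d_u\|_8=O_p(1)\zeta[u],\qquad\sup_\psi|B_\psi(\hat u)-B_\psi(u)|=O_p(1)(\zeta+\zeta^4)[u]^4.\tag{A.3}$$

On the event $\mathcal D=\{D_T\le\eta_T\}$, (A.1) gives $\zeta=o_p(1)$. Every subsequence has a further subsequence of one of three types.

*Case 1: $\|f_u-1\|_4\to0$.* Lemma C.4(b) gives $\|d_u\|_2^2=1+o_p(1)$. On $\mathcal D$, (A.3) then gives $\hat\sigma^2=1+o_p(1)$ and $\sup_\psi|\mathcal Z_T(\psi)-B_\psi(u)|=o_p(1)$. The claim follows from Lemma C.3(b) and the portmanteau theorem.

*Case 2: $[u]\to\infty$.* On $\mathcal D$ we have $\hat\sigma=\|d_{\hat u}\|_2=o_p([u])$. Lemma C.4(a) and (A.3) give $[u]=O_p(\|d_{\hat u}\|_8)$ there. The first term of $D_T$ thus diverges on $\mathcal D$, so $P(\mathcal D)\to0$.

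*Case 3: $[u]$ is bounded and $\|f_u-1\|_4$ is bounded away from zero.* On $\mathcal D$, again $\hat\sigma^2=1+o_p(1)$. By Lemma C.4(c) and (A.3), $\eta_T\ge U_T/24-o_p(1)$ on $\mathcal D$, where $1/U_T=O_p(1)$. Hence $P(\mathcal D)\to0$. ∎

## Appendix B. Proofs of remaining results

We take $\sigma=1$. By Wiener's lemma, $1/a$ has summable coefficients. The null spectral density and the eigenvalues of every $\Gamma_k$ are therefore bounded above and away from zero.

### Proof of Theorem 2.2

*(i)* Let $\bar a_q=\sum_{j>q}|a_j|$. Baxter's (1962) inequality states that, for stable $a$ and large $q$, $\sum_{k\le q}|\phi_k-a_k|\le C\bar a_q$. It follows that $[u-\varepsilon]\le C\bar a_q$.

Lemma C.4(b) gives $\|\hat P-\Gamma_q\|=O_p(q/\sqrt T)$. So $\zeta$ and the second term of $D_T$ are $O_p(T^{-1/4})$. By (A.2) and (A.3),

$$\|d_{\hat u}-d_\varepsilon\|_8=O_p(T^{-1/4}+\bar a_q),\qquad\sup_\psi|\mathcal Z_T(\psi)-B_\psi(\varepsilon)|=o_p(1).\tag{B.1}$$

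Lemma C.4(b) and (d) now give $D_T=O_p(T^{-1/4}+\bar a_q)=o_p(\eta_T)$. Lemma C.3(b) gives the weak limit.

*(ii)* Put $\beta=(T\sqrt p)^{-1/2}b$, so that $\|\beta\|=O(p^{1/4}T^{-1/2})=o(T^{-1/3})$. Let $\mathsf H$ be convolution by $\beta(z)/a(z)=\sum_{j\ge1}\tilde\beta_jz^j$, and let $\mathsf D=\mathrm{diag}\,\delta(\psi_0)$. Then

$$a(L)y=(I+\Delta)\varepsilon,\qquad\Delta=\sum_{k\ge1}(\mathsf{DH})^k.\tag{B.2}$$

We have $\|\Delta\|_{op}\le C\sqrt p\|\beta\|\to0$. Each row of $\Delta=\mathsf{DH}(I+\Delta)$ has norm at most $C\|\beta\|$. Only $T$ rows are nonzero, so $\|\Delta\|=O(p^{1/4})$.

Let $g$ be a filter with $\sum|g_k|\le C$, and let $\Theta$ be convolution by $g/a$. Then $v=g(L)y$ equals $v^0+\Theta\Delta\varepsilon$, where $v^0=\Theta\varepsilon$. The rows of $\Theta\Delta$ also have norm at most $C\|\beta\|$. Write

$$S_j(v;\delta)=S_j(v^0;\delta)+\mu_j(\delta)+R_j(\delta),$$

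with $\mu_j$ nonrandom and $ER_j=0$. The quadratic form $R_j$ has a matrix of norm at most $C\|\beta\||\delta|$. Also $\mu_j(\delta)=T^{-1/2}\sum_t\delta_t\Sigma_{t,t-j}$, where $\Sigma=\Theta(\Delta+\Delta^\top+\Delta\Delta^\top)\Theta^\top$. Thus

$$\|\mu(\delta)\|\le|\delta|\,\|\Sigma\|\le Cp^{1/4}|\delta|.\tag{B.3}$$

Take $\delta,\tilde\delta$ with zero sums and expand $\sqrt{2n}B(v;\delta,\tilde\delta)$. By Lemma C.1(a), the cross terms have the following $L^8$ bounds, up to a factor $C|\delta||\tilde\delta|$.

- The $S_jR_j$ and $R_jR_j$ terms are bounded by $p\|\beta\|$.
- The $\mu_jR_j$ terms are bounded by $p^{3/4}\|\beta\|$.
- The $\mu_jS_j$ terms are bounded by $p^{1/4}$, because the matrix of $\sum c_jS_j(v^0;\delta)$ has norm at most $C\|c\||\delta|$.

All three bounds are $o(\sqrt p)$. Hence

$$B(v;\delta,\tilde\delta)=B(v^0;\delta,\tilde\delta)+\frac1{\sqrt{2n}}\sum_jw_j\mu_j(\delta)\mu_j(\tilde\delta)+o_{L^8}(|\delta||\tilde\delta|).\tag{B.4}$$

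In particular $\|B(v;\delta,\tilde\delta)\|_{L^8}\le C|\delta||\tilde\delta|$. As in Lemma C.3, this gives tightness in $\psi$. It also gives (A.2) with the $\ell^1$ norms of the filters in place of $[v_i]$.

Now take $g=1-\sum\phi_kz^k$, with the null projection coefficients, and call the resulting series $u$. Then $\|\Theta-I\|_{op}\to0$, so $\|\Sigma-\mathsf{DH}-\mathsf H^\top\mathsf D\|=o(p^{1/4})$. By the first inequality in (B.3), applied to this difference,

$$\mu_j(\delta(\psi))=(\delta(\psi),\delta(\psi_0))\sqrt T\tilde\beta_j$$

up to an error vector of norm $o(p^{1/4})$. Moreover $T\sum\tilde\beta_j^2=(\kappa+o(1))\sqrt p$. Since $n-p\to\infty$ and $1/a$ has summable coefficients, $\sum_{j>n}\tilde\beta_j^2=o(\|\beta\|^2)$. The middle term of (B.4), at $\delta=\tilde\delta=\delta(\psi)$, therefore tends to $\kappa\mathcal K(\psi,\psi_0)/\sqrt2$. So $B_\cdot(u)$ has the stated limit.

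It remains to account for estimation. Each average $N^{-1}\sum v_t\tilde v_t$ differs from its null version by $O(\|\beta\|)$ in $L^2$. Thus $\|\hat P-\Gamma_q\|$ and $\sqrt q\|\xi\|$ are $O_p(qT^{-1/3})=O_p(T^{-1/12})$.

The function $E|d_{v-v^0}|^2$ is bounded and has integral $O(\|\beta\|^2)$, so $E\|d_{v-v^0}\|_8^8=O(T^{-2/3})$. The argument of part (i) now gives $D_T=O_p(T^{-1/12}+\bar a_q)$ and $\sup_\psi|\mathcal Z_T(\psi)-B_\psi(u)|=o_p(1)$. ∎

### Proof of Theorem 2.3

Work under $P_0$. Fix $\psi$, and write $\delta=\delta(\psi)$, $\tau=\mathfrak c/\sqrt p$ and

$$z_t=\Gamma_p^{-1/2}x_{pt},\qquad\mathbf s=T^{-1/2}\sum\delta_tz_t\varepsilon_t,\qquad G=T^{-1}\sum\delta_t^2z_tz_t^\top .$$

Gaussian integration over $b$ gives the likelihood ratio at this date:

$$\log LR_T(\psi)=\tfrac12\tau\,\mathbf s^\top(I+\tau G)^{-1}\mathbf s-\tfrac12\log\det(I+\tau G).\tag{B.5}$$

*Step 1: the leading term.* Let $\boldsymbol\varepsilon_t=(\varepsilon_{t-1},\varepsilon_{t-2},\dots)^\top$. Then $z_t^\top z_s=\boldsymbol\varepsilon_t^\top\Pi\boldsymbol\varepsilon_s$ for an orthogonal projection $\Pi$ of rank $p$. For a matrix $M$ of finite rank, put

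$$Y(M)=T^{-1}\sum_{s<t}\delta_s\delta_t\varepsilon_s\varepsilon_t\,\boldsymbol\varepsilon_t^\top M\boldsymbol\varepsilon_s .$$

Separating the terms with $s=t$, and using $\sum w_j=0$, gives

$$\|\mathbf s\|^2-\mathrm{tr}\,G=2Y(\Pi)+O_p(p/\sqrt T),\qquad\sqrt{2n}B_\psi(\varepsilon)=2Y(\mathrm{diag}\,w)+O_p(p/\sqrt T).$$

The variable $Y(M)$ is a martingale sum over $t$. The coefficient of $\delta_t\varepsilon_t/T$ is the cubic $\sum_{s<t}\sum_{j,k}\delta_sM_{jk}\varepsilon_{t-j}\varepsilon_s\varepsilon_{s-k}$. Its third-order Wick part has variance at most $CT\|M\|^2$. The pairing $t-j=s$ leaves $\sum\delta_sM_{t-s,k}\varepsilon_{s-k}$, which obeys the same bound by Cauchy–Schwarz. The pairing $t-j=s-k$ leaves $\sum_s\delta_s\varepsilon_s\sum_kM_{k+t-s,k}$. Hence

$$EY(M)^2\le C\|M\|^2+\frac CT\sum_{h\ge1}\Big(\sum_kM_{k+h,k}\Big)^2.$$

Take $M=\Pi-\mathrm{diag}\,w$. The inner sums equal $Ez_t^\top z_{t-h}$. These are Fourier coefficients of the trace of the spectral density of $z_t$, which is at most $Cp$. So the second term is $O(p^2/T)=o(p)$.

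For the first term, let $\Pi_0$ project on the first $p$ coordinates. The number $1-\Pi_{jj}$ is the squared distance of $\varepsilon_{t-j}$ from the span of $x_{pt}$. Therefore

$$\|\Pi-\Pi_0\|^2=2\sum_{j\le p}(1-\Pi_{jj})\le C\sum_{j\le p}\sum_{i>p-j}a_i^2=o(p).$$

Also $\|\Pi_0-\mathrm{diag}\,w\|^2=o(p)$. With (B.1), we obtain

$$(\|\mathbf s\|^2-\mathrm{tr}\,G)/\sqrt{2p}=\mathcal Z_T(\psi)+o_p(1).\tag{B.6}$$

*Step 2: the second-order terms.* The entries of $T^{-1}\sum\delta_t^2x_{pt}x_{pt}^\top$ have variance $O(1/T)$, so $\|G-I\|^2=O_p(p^2/T)=o_p(p)$. Thus $\mathrm{tr}\,G$, $\mathrm{tr}\,G^2$ and $\|\mathbf s\|^2$ are all $p+o_p(p)$, and $\tau\|G\|_{op}=o_p(1)$.

Put $g=\Gamma_p^{-1/2}\mathbf s$, so that $\mathbf s^\top G\mathbf s=T^{-1}\sum_t\delta_t^2(\sum_jg_jy_{t-j})^2$. On each of the two regimes $\mathcal I$, $\delta_t$ is a constant $\delta_{\mathcal I}$. Let $\mathcal I^+$ be $\mathcal I$ extended $p$ steps to the left. Replacing $y$ by $y1_{\mathcal I^+}$ and summing over all $t\in\mathbb Z$ can only increase the contribution of $\mathcal I$. So

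$$\mathbf s^\top G\mathbf s\le\sum_{j,k}g_jg_k\hat\gamma(j-k),\qquad\hat\gamma(h)=T^{-1}\sum_{\mathcal I}\delta_{\mathcal I}^2\sum_{t,\,t+h\in\mathcal I^+}y_ty_{t+h}.$$

For $|h|<p$, $\hat\gamma(h)$ has mean $\gamma(h)(1+O(p/T))$ and variance $O(1/T)$. Hence $\sum_{|h|<p}(\hat\gamma(h)-\gamma(h))^2=O_p(p/T)$.

Since $E\mathbf s\mathbf s^\top=I$, $\hat g(\lambda)=\sum g_je^{ij\lambda}$ is a centered quadratic form with variance at most $Cp$. Gaussian hypercontractivity gives $\|\hat g\|_4^2=O_p(p)$. By Parseval and Cauchy–Schwarz,

$$\mathbf s^\top G\mathbf s\le\|\mathbf s\|^2+O_p\big(p\sqrt{p/T}\big).\tag{B.7}$$

*Step 3: conclusion.* In (B.5), use $(1+x)^{-1}\ge1-x$ and $\log(1+x)\le x-x^2/2+x^3/3$. Steps 1 and 2 give

$$LR_T(\psi)\ge X_T(\psi)-o_p(1),\qquad X_T(\psi)=\exp\{\mathfrak c\mathcal Z_T(\psi)/\sqrt2-\mathfrak c^2/4\}.$$

So $\min\{LR_T(\psi),X_T(\psi)\}$ converges in law to a variable of mean one. By Fatou's lemma its mean tends to $1=E_0LR_T(\psi)$. Hence $LR_T(\psi)-X_T(\psi)=o_p(1)$, and $LR_T(\psi)$ is uniformly integrable.

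For fixed $A$, the quantity $E_0[|LR_T(\psi)-X_T(\psi)|1\{\sup X_T\le A\}]$ tends to zero and is at most $1+A$. Integrating over $J$ and using $\sup X_T=O_p(1)$ proves the expansion of $LR_T$.

Since $E\Lambda=1$, $LR_T$ is uniformly integrable too. Thus $\mathrm{WAP}(\mathscr T_T^*)=E_0\mathscr T_T^*LR_T\to\pi^*$. For any oracle test, with $k=\exp(\mathfrak cc_\alpha/\sqrt2-\mathfrak c^2/4)$,

$$E_0\mathscr T_TLR_T\le E_0(LR_T-k)_++kE_0\mathscr T_T\le E(\Lambda-k)_++k\alpha+o(1)=\pi^*+o(1).\qquad∎$$

### Proof of Corollary 2.4

The upper bound follows from Theorem 2.3, since $Q(\mathcal B_T)\to1$. Theorem 2.2(ii) applies to every sequence $b\in\mathcal B_T$. So the infimum of the power at $\psi$ tends to $P\{\mathrm{Exp}(\mathcal Z+\mathfrak c\mathcal K(\cdot,\psi)/\sqrt2)>c_\alpha\}$. By the Cameron–Martin formula, the integral of this over $J$ is $\pi^*$. ∎

### Proof of Theorem 3.1

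Fix $p$, passing to a subsequence, and fix $\psi$. We construct null laws, in one class $\mathcal P(\mathbf C)$, whose total variation distance from the $Q$ mixture of alternatives tends to zero on the observed sample. The theorem then follows from the reverse Fatou lemma in $\psi$. Define $\beta,\tilde\beta,\mathsf H,\mathsf D$ as for (B.2), with $\psi_0=\psi$.

*The filter.* For $j\le p$ and a small constant $c>0$, put

$$g_{2j-1}(z)=c\{1+z^j/a(z)\},\qquad g_{2j}(z)=c\{1-z^j/a(z)\}.$$

The function $\log(1-\sum_{i=1}^{2p}|g_i|^2)$ has Fourier coefficients $l_h$ with $\sum|l_h|=O(c^2)$. Set $g_0=\exp(l_0/2+\sum_{h\ge1}l_hz^h)$, so that $\sum_{i=0}^{2p}|g_i|^2=1$ on the unit circle.

For an integer $M>T$, let $g(z)=\sum_{i=0}^{2p}z^{iM}g_i(z)$. If $c$ is small, the coefficients of $g-1$ have absolute sum at most $1/2$, whatever $M$ is. Hence $y=a(L)^{-1}g(L)\nu$ is a stable AR($\infty$) driven by $\nu$.

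*The innovations.* Draw $b\sim Q$, independently of an i.i.d. standard normal sequence $\varepsilon$. For $1\le t\le T$ and $j\le p$, set

$$X_{t-(2j-1)M}=\delta_t\beta_j/(4c^2),\qquad X_{t-2jM}=-\delta_t\beta_j/(4c^2).$$

Let $\mathcal S$ be the set of these dates, and put $X_t=0$ elsewhere. Define

$$\nu_t=\varsigma_t\varepsilon_t,\qquad\varsigma_t=(1+X_t)/\sqrt{1+EX_t^2}.$$

This is a martingale difference sequence with unit variance.

Given $b$, the $\nu_t$ are independent centered normals. By the formula for cumulants under conditioning (Brillinger, 1969), their odd cumulants vanish. A cumulant of order $2r$ is a sum, over pairings of equal dates, of terms $\mathrm{cum}(\varsigma_{t_1}^2,\dots,\varsigma_{t_r}^2)$.

For $r\ge2$ such a term vanishes unless all its dates lie in $\mathcal S$. It is $O(T^{1-r})$, because a connected Gaussian diagram on $r$ vertices has at least $r-1$ edges and $EX_sX_t=O(1/T)$. The set $\mathcal S-\mathcal S$ has $O(T)$ elements, so $O(T^{r-1})$ lag vectors contribute. Assumption 1 therefore holds with constants free of $T$ and $M$.

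*The comparison.* Fix $T$ and $b$, and let $M\to\infty$. The $2p+1$ components of $y$ become uncorrelated, since their filters are summable. The conditional law of the finite sample thus converges in total variation to that of $a(L)^{-1}\tilde\varepsilon$, where $\tilde\varepsilon$ is centered Gaussian with covariance

$$I+\sum_{i=1}^{2p}g_i(L)\,\mathsf E_i\,g_i(L)^\top.$$

Here $\mathsf E_i$ is diagonal, with entries $\varsigma^2_{t-iM}-1$ for $1\le t\le T$ and zero elsewhere. By dominated convergence, we can choose $M=M_T$ so that the $Q$ average of the error in total variation is below $1/T$.

Now fix $b$ and let $T\to\infty$. We have $\varsigma_t^2-1=2X_t+O(1/T)$ on $\mathcal S$. The covariance above is therefore $I+\mathsf{HD}+\mathsf{DH}^\top$, up to a matrix of norm $O(T^{-1/2})$. By (B.2), the covariance of $a(L)y$ under the alternative is $I+\mathsf{DH}+\mathsf H^\top\mathsf D$, up to the same order. Finally,

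$$\|\mathsf{DH}-\mathsf{HD}\|^2=\sum_k\tilde\beta_k^2\sum_t(\delta_t-\delta_{t-k})^2\le C\sum_k\tilde\beta_k^2\min(k,T)\to0,$$

because $(T\tilde\beta_k^2)_k$ is a fixed summable sequence.

Both covariances tend to $I$ in operator norm, and their difference tends to zero in Euclidean norm. The Kullback–Leibler divergence between the two Gaussian laws thus tends to zero. Pinsker's inequality and dominated convergence in $b$ complete the proof. ∎

### Proof of Theorem 3.2

Suppose the conclusion fails along a subsequence, along which we let all bounded numerical sequences converge. Under $P_0$, $y=\varepsilon$. We use the notation of (B.5), and the Wick sums $W$ of Appendix C.

*Step 1: the likelihood ratio.* Write $\tilde O(x)$ for a variable whose $L^r$ norm is $O(xT^\iota)$ for all $r$ and all $\iota>0$. A trigonometric polynomial of degree $O(T)$ is bounded by twice its maximum over a grid of $O(T)$ points. By Lemma C.1(a), the polynomials with coefficients $(\varepsilon_t)$, $(\delta_t\varepsilon_t)$ and $(\mathbf s_j)$ therefore have suprema $\tilde O(\sqrt T)$.

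Let $X$ have rows $T^{-1/2}\delta_tx_{pt}^\top$, so that $G=X^\top X$. Then $\|X\|_{op}=\tilde O(1)$, while $\|X\|$ and $\|\mathbf s\|$ are $\tilde O(\sqrt T)$. Denote by a dot the derivative along a unit vector in the data. Uniformly in that vector, $\|\dot X\|=O(1)$. Also $\|\dot X\mathbf s\|+\|\dot{\mathbf s}\|=\tilde O(1)$, since these vectors are built from truncated convolutions with the three sequences above, divided by $\sqrt T$.

So $\mathrm{tr}\,G^2$ and $\mathbf s^\top G\mathbf s=\|X\mathbf s\|^2$ have gradients $\tilde O(\sqrt T)$. By the Gaussian Poincaré inequality, they differ from their means by $o_p(T)$. Both are $O_p(T)$, by the estimates in Step 2 of the proof of Theorem 2.3. Expanding (B.5) gives

$$\log LR_T=U+c_T+o_p(1),\qquad U=\tfrac12\tau(\|\mathbf s\|^2-\mathrm{tr}\,G),$$

with bounded constants $c_T$.

*Step 2: a stationary mixture.* Choose $h_0=\lfloor\epsilon T\rfloor$, with $\epsilon>0$ so small that $T^{-1}\sum_t\delta_t\delta_{t+h}\ge1/2$ for $|h|\le h_0$. Let $\vartheta_h=\vartheta_{-h}$, $1\le h\le h_0$, be independent $N(0,T^{-3/2})$, and put $\vartheta_h=0$ for other $h$. Let $\Omega=(\vartheta_{s-t})$ be $N\times N$, and let $\hat\vartheta=\sum\vartheta_he^{ih\lambda}$.

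For a large constant $C$, the event

$$\mathcal A=\{\sup|\hat\vartheta|\le1/2,\ \|\hat\vartheta\|_4\le CT^{-1/4}\}$$

has probability tending to one. This uses Gaussian concentration, since $\|\hat\vartheta\|_4$ has mean $O(T^{-1/4})$ and is $O(T^{1/4})$-Lipschitz in $\vartheta$. On $\mathcal A$ we have $\mathrm{tr}\,\Omega^4\le N\|\hat\vartheta\|_4^4=O(1)$.

For $0<r\le1$, let $\mathcal L_r$ be the likelihood ratio of the mixture of $N(0,I+\sqrt r\,\Omega)$ over $\vartheta$ given $\mathcal A$. Every component is a stationary Gaussian null law.

The likelihood ratio of $N(0,I+\Omega)$ has the orthogonal Hermite expansion $\sum_kW(\Omega^{\otimes k})/(2^kk!)$. The inner product of two such ratios is $\det(I-\Omega\tilde\Omega)^{-1/2}$. Taking an independent copy $\tilde\Omega$, the bounds on $\mathcal A$ give

$$E_0\mathcal L_1^2\le CE\exp(\tfrac12\mathrm{tr}\,\Omega\tilde\Omega)=C\prod_{h\le h_0}\{1-(N-h)^2T^{-3}\}^{-1/2}=O(1).$$

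The $k$th term of $\mathcal L_r$ scales as $r^{k/2}$, and odd terms vanish by symmetry. In the term $k=2$, removing the conditioning on $\mathcal A$ costs $o(1)$ in $L^2$. Indeed, the inner product of two such terms is $\tfrac18(\mathrm{tr}\,\Omega\tilde\Omega)^2+\tfrac14\mathrm{tr}\{(\Omega\tilde\Omega)^2\}$, which has bounded second moment. Thus

$$\|\mathcal L_r-1-r\Upsilon\|_{L^2}\le Cr^2+o(1),\qquad\Upsilon=\tfrac18W(E\,\Omega\otimes\Omega).\tag{B.8}$$

*Step 3: over-rejection.* Apart from a centered quadratic form in $U$ whose matrix has operator norm $O(T^{-1/2})$, both $U$ and $\Upsilon$ have the form $O(T^{-1/2})W(\sum_jA_j\otimes A_j)$. In each case there are $O(T)$ mutually orthogonal matrices $A_j$, with $\|A_j\|=O(1)$ and $\|A_j\|_{op}=O(T^{-1/2})$. Every flattening of $\sum A_j\otimes A_j$ then has bounded operator norm, by the formulas in the proof of Lemma C.3(b). By the Peccati–Tudor theorem, $(U,\Upsilon)$ is asymptotically bivariate normal.

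Their covariance is

$$E_0U\Upsilon=\frac\tau{2T}\sum_{j\le p}\sum_{s,t}\delta_s\delta_tE\big[\vartheta_j^2+\vartheta_{t-s}^2+\vartheta_{t-s+j}\vartheta_{t-s-j}\big]\ge\tfrac12\tau ph_0T^{-3/2}.$$

Here the first term sums to zero, and the third contributes only when $s=t$. The bound stays away from zero.

Let $\mathscr N_T=1\{LR_T>k_T\}$ be the Neyman–Pearson test. By Step 1, it equals $1\{U>u_\alpha\}+o_p(1)$ for a constant $u_\alpha$, and $k_T$ has a positive finite limit. Our supposition implies

$$E_0|\mathscr N_T-\mathscr T_T||LR_T-k_T|=E_0(\mathscr N_T-\mathscr T_T)(LR_T-k_T)\to0.$$

Hence $\mathscr T_T-\mathscr N_T=o_p(1)$. It follows that $E_0\mathscr T_T\to\alpha$ and $E_0\mathscr T_T\Upsilon\to c'>0$. By (B.8), the rejection probability under the mixture is at least $\alpha+c'r-Cr^2-o(1)$. For small $r$ this contradicts honesty. ∎

## Appendix C. Lemmas

Wick products are defined recursively by

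$$\prod_{i\in I}\varepsilon_{t_i}=\sum_{A\subset I}\ {:}\!\prod_{i\in A}\varepsilon_{t_i}\!{:}\ \ E\prod_{i\in I\setminus A}\varepsilon_{t_i}.\tag{C.1}$$

For a finitely supported array $F$, put $W(F)=\sum F(t_1,\dots,t_k)\,{:}\varepsilon_{t_1}\cdots\varepsilon_{t_k}{:}$. A *flattening* of $F$ is the matrix obtained by splitting its indices into two nonempty groups. We use two published results.

- *Diagram formula* (Giraitis and Surgailis, 1986). The expectation of a product of Wick products is a sum, over partitions of all their indices, of the products of the block cumulants. Only partitions in which no block lies inside a single factor appear.
- *Peccati–Tudor theorem* (Nualart and Peccati, 2005; Peccati and Tudor, 2005). Let $\varepsilon$ be i.i.d. standard normal. A vector of variables $W(F_i)$ of fixed orders, with convergent covariance matrix, is asymptotically normal if $\|M^\top M\|\to0$ for every flattening $M$ of each symmetrized $F_i$. For arrays of bounded norm, it suffices that all flattenings of the $F_i$ vanish in operator norm.

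**Lemma C.1.** *Let Assumption 1 hold.*

*(a) $\|W(F)\|_{L^r}\le C\|F\|$, where $C$ depends only on $r$, $\mathbf C$ and the order of $F$.*

*(b) Let $F_1,\dots,F_l$ be arrays of order four, depending on $T$, with bounded norms. Suppose that:*

- *every flattening of each $F_i$ vanishes in operator norm;*
- *for each pair of indices, the restriction of $F_i$ to the set where they differ by $h$ vanishes in norm, uniformly in $h$;*
- *$\sum_\pi\langle F_i,F_j^\pi\rangle\to\Sigma_{ij}$, where $\pi$ runs over the permutations of the four indices.*

*Then $(W(F_i))_i$ converges in law to $N(0,\Sigma)$.*

*Proof.* Apply the diagram formula to a product of Wick sums and fix a partition. Describe each block by its first date and the lags of its other dates. Bound each cumulant by its supremum over the first date. By Assumption 1, these bounds have a bounded sum over the lags.

For fixed lags, there remains a sum over the first dates of a product of restrictions of the $|F_i|$. Each summation variable occurs in at least two factors. Sum the variables one at a time, using $\sum_t\prod_i|g_i(t)|\le\prod_i\|g_i\|$, which holds for two or more factors. The result is at most the product of the norms of the restrictions. This proves (a) for even $r$, and hence for all $r$.

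For (b), consider a partition with a block of size at least three. If two indices of that block belong to one factor, the corresponding restriction vanishes in norm. Otherwise the block meets at least three factors, and we sum over its date last. This leaves $\sum_t\prod_ig_i(t)$ with at least three factors. Each $g_i(t)$ is at most the norm of a slice of an array, and hence at most the operator norm of a flattening. Bounding one factor by its supremum shows that the sum vanishes.

So only pair partitions contribute to mixed moments in the limit. Their contribution is the same as for i.i.d. standard normal $\varepsilon$. In that case the Peccati–Tudor theorem and (a) give convergence of all moments to those of $N(0,\Sigma)$. ∎

By (a), truncating $\theta$ changes finitely many $v_t$ arbitrarily little in every $L^r$, and it changes $f_v$ uniformly little. We may therefore take $\theta$ finitely supported in the next two lemmas. For the same reason, (a) extends to the linear and centered quadratic forms used in this paper.

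We have $S_j(v;\delta)=\sum A_j(k,l)\varepsilon_k\varepsilon_l$, where

$$A_j(k,l)=T^{-1/2}\sum_t\delta_t\theta_{t-k}\theta_{t-j-l}=A_0(k,l+j).$$

Define $\tilde A_j$ in the same way from $\tilde\delta$.

**Lemma C.2.** *Let $v$ be a linear series with $[v]\le2$.*

*(a) $\|A_j\|_{op}\le\|A_j\|_S\le CT^{-1/4}|\delta|$.*

*(b) There is a sequence $e\ge0$, with $\|e\|\le C|\delta||\tilde\delta|$, such that for $1\le j,k\le m$,*

$$|\langle A_j,\tilde A_k\rangle-(\delta,\tilde\delta)1\{j=k\}|\le e(k-j),\qquad|\langle A_j,\tilde A_k^\top\rangle|\le e(j+k).$$

*(c) If $m/T\to0$, $\|f_v-1\|_4\to0$, and $\delta,\tilde\delta$ are uniformly bounded, then $e$ can be chosen with $\|e\|\to0$.*

*Proof.* Let $f_v^{(2)}$ be the analogue of $f_v$ for $2N$ dates. Splitting the Fourier sum into halves gives $f_v^{(2)}\le2f_v$. Thus the de la Vallée Poussin mean $V=2f_v^{(2)}-f_v$ satisfies

$$|V|\le3f_v,\qquad\int Ve^{-ih\lambda}=\gamma(h)\quad\text{for }|h|\le N.\tag{C.2}$$

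Only lags below $N$ occur in what follows. We may therefore treat $\gamma$ as the Fourier coefficient sequence of $V$.

(a) Let $\mathsf V$ be convolution by $V$ and let $\mathsf D=\mathrm{diag}\,\delta$. Then

$$T^2\|A_j\|_S^4=\mathrm{tr}(\mathsf{DV})^4\le\|\mathsf{DV}^2\mathsf D\|^2=\sum_{s,t}\delta_s^2\delta_t^2(\mathsf V^2)_{st}^2\le T|\delta|^4\|V\|_4^4.$$

(b) With $\rho(h)=T^{-1}\sum_s\delta_{s+h}\tilde\delta_s$,

$$\langle A_j,\tilde A_k\rangle=\sum_h\rho(h)\gamma(h)\gamma(h+k-j),\qquad\langle A_j,\tilde A_k^\top\rangle=\sum_h\rho(h)\gamma(h+k)\gamma(h-j).\tag{C.3}$$

Write $\rho(h)=\int R(\mu)e^{ih\mu}$. Then $\int R=(\delta,\tilde\delta)$, and $\int|R|\le|\delta||\tilde\delta|$ by Cauchy–Schwarz.

Let $c_\mu(l)=\sum_he^{ih\mu}\gamma(h)\gamma(h+l)$. These are the Fourier coefficients of $V(\cdot)V(\cdot-\mu)$. The two expressions in (C.3) equal $\int R(\mu)c_\mu(k-j)$ and $\int R(\mu)e^{ij\mu}c_\mu(j+k)$. We may thus take $e(l)=\int|R(\mu)||c_\mu(l)-1\{l=0\}|$. The Minkowski, Parseval and Hölder inequalities give

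$$\|e\|\le|\delta||\tilde\delta|\,\|V-1\|_4(\|V\|_4+1).\tag{C.4}$$

(c) Fix $\epsilon>0$ and split both time weights at $(1-\epsilon)T$. By bilinearity and (C.4), the terms involving a final piece contribute at most $C\epsilon^{1/4}$ to $\|e\|$. For the two initial pieces, all lags are at most $(1-\epsilon/2)N$ when $T$ is large.

Choose a smooth even $\chi$, compactly supported in $(-1,1)$ apart from a corner at zero, with $\chi(x)(1-|x|)=1$ for $|x|\le1-\epsilon/2$. Since $\chi$ is Lipschitz with compact support, $\chi(x)=\int_{\mathbb R}\check\chi(s)e^{isx}ds$ with $\check\chi$ integrable. The function

$$V_\epsilon(\lambda)=\int_{\mathbb R}\check\chi(s)f_v(\lambda+s/N)\,ds$$

has coefficients $\gamma(h)$ at all the required lags, and $\|V_\epsilon-1\|_4\le C_\epsilon\|f_v-1\|_4\to0$. Use $V_\epsilon$ in (C.4), and let $\epsilon\to0$ slowly. ∎

**Lemma C.3.** *Let $p\to\infty$ and $p/T\to0$, and let $v$ be a linear series.*

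*(a) If $\sum\delta_t=\sum\tilde\delta_t=0$, then $\|B(v;\delta,\tilde\delta)\|_{L^8}\le C[v]^4|\delta||\tilde\delta|$. Moreover $\|\sup_\psi|B_\psi(v)|\|_{L^8}\le C[v]^4$.*

*(b) If $\|f_v-1\|_4\to0$, then $B_\cdot(v)\Rightarrow\mathcal Z$.*

*Proof.* (a) By homogeneity, assume $[v]\le2$ and $|\delta|,|\tilde\delta|\le C$. We use two facts:

$$\mathrm{tr}A_j=T^{-1/2}\gamma(j)\sum\delta_t=0,\qquad\sum_j\sum_kA_j(k,k+h)^2\le\|A_0\|^2\le C\quad\text{for all }h.\tag{C.5}$$

Put $F=(2n)^{-1/2}\sum w_jA_j\otimes\tilde A_j$. By (C.1),

$$B=W(F)+W(F^{(2)})+W(F^{(1)})+EB,$$

where $F^{(2)}$ and $F^{(1)}$ have orders two and one. We bound the four terms in turn.

*Order four.* We have $\|F\|^2=(2n)^{-1}\sum w_jw_k\langle A_j,A_k\rangle\langle\tilde A_j,\tilde A_k\rangle$. This is at most $C$, by Lemma C.2(b) and $\sum_j|w_jw_{j+l}|\le2n$.

*Order two.* The matrix $F^{(2)}$ is the sum of six partial traces of $F$. Two vanish by (C.5). The other four are $(2n)^{-1/2}\sum w_jA_j\tilde A_j$, with either factor possibly transposed. Lemma C.2(a) gives $\|F^{(2)}\|\le C\sqrt{n/T}$.

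*Order one.* The vector $F^{(1)}$ is obtained by summing three indices against a third cumulant. Fix the lags of that cumulant, and suppose the free index belongs to $\tilde A_j$. Apart from the supremum of the cumulant, the resulting vector has norm at most

$$(2n)^{-1/2}\sum_j|w_j|\,\|\tilde A_j\|_{op}\Big(\sum_kA_j(k,k+h)^2\Big)^{1/2}\le CT^{-1/4},$$

by Cauchy–Schwarz and (C.5). The other case is symmetric, so $\|F^{(1)}\|\le CT^{-1/4}$.

*The mean.* We have

$$EB=(2n)^{-1/2}\sum_jw_j\{\langle A_j,\tilde A_j\rangle+\langle A_j,\tilde A_j^\top\rangle\}+O(n^{-1/2}).$$

The remainder is the fourth-cumulant term, bounded by Cauchy–Schwarz and (C.5). By (C.3), $\langle A_j,\tilde A_j\rangle$ does not depend on $j$, so it cancels. Hence $|EB|\le\|e\|+Cn^{-1/2}$.

Lemma C.1(a) now gives the first claim.

For $\psi,\psi'$ on the grid $T^{-1}\mathbb Z$, we have $|\delta(\psi)-\delta(\psi')|\le C|\psi-\psi'|^{1/4}$. Also

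$$B_\psi(v)-B_{\psi'}(v)=B\big(v;\delta(\psi)-\delta(\psi'),\delta(\psi)+\delta(\psi')\big).$$

So the increments have eighth moment at most $C|\psi-\psi'|^2$. Kolmogorov's criterion, applied to the polygonal interpolation, gives the maximal bound and asymptotic equicontinuity.

(b) Now $\|e\|\to0$ by Lemma C.2(c). The bounds above give $B_\psi(v)=W(F)+o_p(1)$, where $F=(2n)^{-1/2}\sum w_jA_j\otimes A_j$. We check the three conditions of Lemma C.1(b).

*Flattenings.* The matrix $M=(|w_jw_k|^{1/2}\langle A_j,A_k\rangle)$ satisfies

$$\|M\|_{op}\le1+\|w\|\|e\|=o(\sqrt n).$$

The flattening that separates the two copies of $A_j$ has operator norm at most $(2n)^{-1/2}\|M\|_{op}\to0$. The other two flattenings into pairs have operator norm at most $(2n)^{-1/2}\sum|w_j|\|A_j\|_{op}^2\le C\sqrt{n/T}$. A flattening that isolates one index has squared operator norm

$$(2n)^{-1}\Big\|\sum_{j,k}w_jw_k\langle A_j,A_k\rangle A_jA_k^\top\Big\|_{op}\le CT^{-1/2}(1+\|w\|\|e\|)\to0,$$

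with $A_j^\top A_k$ in place of $A_jA_k^\top$ for a column index.

*Restrictions.* If the two tied indices belong to the same copy of $A_j$, the squared norm of the restriction is at most

$$(2n)^{-1}\|M\|_{op}\sum_{j,k}A_j(k,k+h)^2\to0.$$

If they belong to different copies, the restriction of $A_j\otimes A_j$ has norm at most $\|A_j\|_S^2$. This holds because the fourth powers of the row norms, or of the column norms, sum to at most $\|A_j\|_S^4$. The restriction of $F$ then has norm at most $C\sqrt{n/T}$. Both bounds are uniform in $h$.

*Covariances.* Let $\tilde F$ and $\tilde A_k$ correspond to $\psi'$. The eight permutations that preserve the two pairs of indices contribute

$$n^{-1}\sum_{j,k}w_jw_k\{\langle A_j,\tilde A_k\rangle+\langle A_j,\tilde A_k^\top\rangle\}^2=(\delta(\psi),\delta(\psi'))^2+o(1)\to\mathcal K(\psi,\psi'),$$

by Lemma C.2(b) and (c). Each of the other sixteen gives $(2n)^{-1}\sum w_jw_k$ times the trace of a product of four matrices. By Hölder's inequality for Schatten norms, each trace is $O(1/T)$. These permutations therefore contribute $O(n/T)$.

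Lemma C.1(b) gives convergence of the finite-dimensional laws, and part (a) gives tightness. ∎

**Lemma C.4.** *Let $v,\tilde v$ be nonzero linear series.*

*(a) $E\|d_v\|_8^8\le C[v]^8$ and $[v]=O_p(\|d_v\|_8)$.*

*(b) $\mathrm{Var}(N^{-1}\sum_{t=1-m}^Tv_t\tilde v_t)\le C[v]^2[\tilde v]^2/N$.*

*(c) Suppose $Ev_t^2=1$, $[v]$ is bounded, and $\|f_v-1\|_4$ is bounded away from zero. Then $\|d_v\|_8^8\ge24+U_T-o_p(1)$, where $U_T\ge0$ and $1/U_T=O_p(1)$.*

*(d) $\|d_\varepsilon\|_8^8=24+O_p(T^{-1/4})$.*

*Proof.* The first claim in (a) follows from Lemma C.1(a).

For (b), let $\Gamma,\tilde\Gamma$ be the two $N\times N$ covariance matrices. The matrix of the quadratic form has squared norm $N^{-2}\mathrm{tr}(\Gamma\tilde\Gamma)$. By (C.2), $\|\Gamma\|\le\sqrt N\|V\|_2\le3\sqrt N[v]^2$. Lemma C.1(a) gives (b).

For the remaining claims, normalize $Ev_t^2=1$ and write $f=f_v$ and $d_v(\lambda)=\sum_kc_k\varepsilon_k$. We adapt the argument of Ibragimov and Linnik (1971) for sums of linear processes. The sequence $c_{k+1}-e^{i\lambda}c_k$ consists of two boundary terms and has norm at most $2N^{-1/2}$. Therefore

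$$\max_k|c_k|^2\le\sum_k\big||c_{k+1}|^2-|c_k|^2\big|\le4\sqrt{f(\lambda)/N}.$$

On $\{f\ge1/2\}$, put $X=d_v/\sqrt f$. Its coefficients have norm one and are uniformly $O(N^{-1/4})$. By Assumption 1 and Hölder's inequality, all joint cumulants of order at least three of the values of $X$ and $\bar X$ tend to zero, uniformly in the frequencies.

The real or the imaginary part of $X(\lambda)$ has variance at least $1/2$. Hence $\limsup_T\sup_\lambda P(|X(\lambda)|\le x)\le Cx$.

Let $\omega\ge0$ be any nonrandom function supported on $\{f\ge1/2\}$. If $\int\omega|X|^8<\tfrac12x^8\int\omega$, then the set $\{|X|\le x\}$ carries more than half the mass of $\omega$. By Markov's inequality, this has probability at most $2Cx+o(1)$. Thus

$$\int\omega=O_p\Big(\int\omega|X|^8\Big).\tag{C.6}$$

Take $\omega=f^41\{f\ge1/2\}$. Since $\int f^4\ge1$, we have $\int\omega\ge\tfrac{15}{16}[v]^8$. This completes (a).

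For (c), boundedness of $[v]$ gives

$$\iint|Ed_v(\lambda)d_v(\pm\mu)|^2=N^{-2}\|\Gamma\|^2\to0,\qquad|Ed_v(\lambda)^2|\le\frac{\sum_{|h|<N}|\gamma(h)|}{N|\sin\lambda|}\le\frac C{\sqrt N|\sin\lambda|}.$$

A standard complex normal variable has eighth absolute moment $24$. Expanding moments in cumulants shows that

$$E\{(|X(\lambda)|^8-24)(|X(\mu)|^8-24)\}$$

is bounded and tends to zero in measure on $\{f\ge1/2\}^2$.

The function $\omega_0=(4f-3)_+$ is bounded in $L^2$, and $\int\omega_0\ge\int(4f-3)=1$. By Cauchy–Schwarz,

$$\int\omega_0|X|^8=24\int\omega_0+o_p(1)\ge24-o_p(1).$$

The elementary inequality $f^4\ge(4f-3)_++(f-1)_+^4$ now gives the stated bound, with $U_T=\int(f-1)_+^4|X|^8$.

Finally,

$$\int(1-f)_+^4\le\int(1-f)_+=\int(f-1)_+\le\|(f-1)_+\|_4.$$

So $\int(f-1)_+^4$ is bounded away from zero, and (C.6) gives $1/U_T=O_p(1)$.

For (d), we have $f=1$ and $|c_k|\le N^{-1/2}$, so the higher cumulants are $O(N^{-1/2})$. The functions $Ed_\varepsilon(\lambda)d_\varepsilon(\pm\mu)$ and $Ed_\varepsilon(\lambda)^2$ are bounded by one and have $L^1$ norm at most $N^{-1/2}$. The same expansion gives $E(\|d_\varepsilon\|_8^8-24)^2=O(N^{-1/2})$. ∎
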